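# A Short Proof of the Critical Objective Size Theorem in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a linear program with finitely many inequality constraints, a Slater point and a unique optimal solution, and we allow all its coefficients to vary. Cánovas, Henrion, Parra and Toledo (2016) showed that a known upper bound on the calmness modulus of the argmin mapping is exact precisely when the norm of the objective vector does not exceed a positive, possibly infinite, threshold. We give a short self-contained proof. A single linearization of the optimality conditions expresses the modulus as a maximum over a compact set, in which the size of the objective enters through one scalar inequality. The upper bound, the threshold and the associated lower bound can all be read from this expression. It also gives the threshold in terms of the nominal data.

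**Keywords** Calmness · Linear programming · Argmin mapping · Linearization

**Mathematics Subject Classification (2020)** 90C31 · 49J53 · 49K40 · 90C05

## 1 Introduction

The calmness modulus of the argmin mapping measures how fast optimal solutions can move away from the nominal one when the data change. This note concerns the dependence of that rate on the length of the objective vector in the linear program

$$
P(c,a,b):\qquad \text{minimize } c'x\quad\text{subject to } a_t'x\le b_t,\quad t\in T:=\{1,\dots,m\}.
$$

Here $x,c,a_t\in\mathbb R^n$, $b_t\in\mathbb R$, and the prime denotes transposition. We write $\mathcal S(p)$ for the optimal set at $p=(c,a,b)$. Fix any norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. Parameters are measured by

$$
\|(a,b)\|:=\max_{t\in T}\max\{\|a_t\|_*,|b_t|\},\qquad \|(c,a,b)\|:=\max\{\|c\|_*,\|(a,b)\|\}.
$$

**Assumptions** Throughout, the nominal parameter $\bar p=(\bar c,\bar a,\bar b)$ satisfies two conditions:

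- $\mathcal S(\bar p)$ consists of one point $\bar x$;
- there is a Slater point, that is, some $\hat x$ with $\bar a_t'\hat x<\bar b_t$ for all $t\in T$.

The feasible set then has interior points, so uniqueness forces $\bar c\ne0$.

A number $\kappa\ge0$ is a *calmness constant* if

$$
\|x-\bar x\|\le\kappa\|p-\bar p\|\quad\text{for all }(p,x)\text{ near }(\bar p,\bar x)\text{ with }x\in\mathcal S(p).
$$

The infimum of these constants is the *calmness modulus* $\operatorname{clm}\mathcal S(\bar p,\bar x)$. The assumptions and the definition apply equally to $\bar p_k:=(k\bar c,\bar a,\bar b)$ for every $k>0$.

Under these assumptions, Cánovas, Hantoute, Parra and Toledo [2, Theorem 4.2] bounded the modulus by the number $U$ in (2) below, which does not depend on $k$. The main result of Cánovas, Henrion, Parra and Toledo [4] is that $\operatorname{clm}\mathcal S(\bar p_k,\bar x)=U$ if and only if $\|k\bar c\|_*\le\tau$, for a certain *critical objective size* $\tau\in\,]0,+\infty]$.

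Besides the bound of [2], their proof draws on a distance formula [6], on calmness moduli of auxiliary feasible set mappings [1, 7], and on results for a fixed constraint matrix [3, 5]. It first obtains a lower estimate involving a family of perturbed cones. Three arguments with sequences then give monotonicity in $k$, exactness at the threshold (by diagonalization), and a lower bound beyond the threshold.

We replace this chain, including the imported results, by one identity:

$$
\operatorname{clm}\mathcal S(\bar p_k,\bar x)=\max\{\|h\| : z\in Z,\ k\,g(z)\le1\}.
$$

Here $Z$ is a compact set of first-order perturbations of the constraints, and $h$ is the displacement of the solution associated with $z$. The number $g(z)$ measures the correction of $\bar c$ needed to preserve optimality. Without the restriction $k\,g(z)\le 1$, the maximum equals $U$. Thus $U$ is exact as long as one of the unrestricted maximizers satisfies the restriction, and this is the theorem. The proof uses only the Karush–Kuhn–Tucker (KKT) conditions of linear programming and elementary convexity.

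The method is a classical one. At an isolated solution, the calmness modulus is the outer norm of the graphical derivative; see [8, Chapter 4]. Linearized KKT systems are a standard means of describing derivatives of solution mappings [10, 12], also when the multipliers are not unique [9, 11]. These works suggest the identity, although we invoke none of their results. Our contribution is to carry out the linearization directly in the present setting and to observe that it yields the theorem of [4] at once.

Section 2 introduces the bound $U$. Section 3 proves the identity, and Section 4 deduces the theorem. Section 5, which is not part of the proof, completes an example left open in [4]. Section 6 gathers the conclusions.

## 2 Preliminaries

The symbols conv, cone, int and bd denote convex hull, convex conical hull (containing $0$), interior and boundary. Distances in the norm $\|\cdot\|_*$ are written $d_*$. We use the KKT conditions in the following form: a feasible point $x$ of $P(c,a,b)$ is optimal if and only if $-c\in\operatorname{cone}\{a_t : a_t'x=b_t\}$.

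Let $I:=\{t\in T:\bar a_t'\bar x=\bar b_t\}$. The Slater point satisfies

$$
\bar a_t'(\bar x-\hat x)>0\quad\text{for all }t\in I. \tag{1}
$$

For $D\subset I$, put

$$
K_D:=\operatorname{cone}\{\bar a_t,\ t\in D\},\qquad C_D:=\operatorname{conv}\{\bar a_t,\ t\in I;\ -\bar a_t,\ t\in D\},
$$

and let $\sigma_D(h):=\max_{v\in C_D}v'h$ be the support function of $C_D$. The family $\mathcal K:=\{D\subset I:-\bar c\in K_D\}$ contains $I$, by the KKT conditions. The bound under study is given by

$$
\rho:=\|\bar x\|+1,\qquad U_D:=\frac{\rho}{d_*(0,\operatorname{bd}C_D)},\qquad U:=\max_{D\in\mathcal K}U_D. \tag{2}
$$

**Lemma 2.1** *For $D\in\mathcal K$, the sublevel sets of $\sigma_D$ are compact, and*

$$
U_D=\max\{\|h\|:\sigma_D(h)\le\rho\}.
$$

*Proof* Suppose $\sigma_D(h)\le0$. Then $\bar a_t'h\le0$ on $I$, with equality on $D$, and hence $\bar c'h=0$. So $\bar x+sh$ is optimal for small $s>0$, which forces $h=0$. Consequently $\delta:=\min_{\|h\|=1}\sigma_D(h)$ is positive.

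The dual ball with center $0$ and radius $r$ has support function $r\|\cdot\|$, so it lies in $C_D$ exactly when $r\le\delta$. Hence $\delta=d_*(0,\operatorname{bd}C_D)$, and both claims follow by homogeneity. □

**Remark 2.1** By the lemma, $U_D$ cannot increase when $D$ is enlarged. The maximum in (2) is therefore attained at a minimal member of $\mathcal K$, which has at most $n$ elements by Carathéodory's theorem. So $U$ agrees with both forms of the bound, (8) and (10), in [4].

## 3 The Calmness Modulus by Linearization

Let $Z$ be the set of all $z=(D,\lambda,\alpha,\beta,h)$, with $D\subset I$, $\lambda\in\mathbb R_+^D$, $(\alpha,\beta)\in(\mathbb R^n)^T\times\mathbb R^T$ and $h\in\mathbb R^n$, such that $\|(\alpha,\beta)\|\le1$ and

$$
-\bar c=\sum_{t\in D}\lambda_t\bar a_t, \tag{3}
$$

$$
\bar a_t'h+\alpha_t'\bar x\le\beta_t\quad\text{for }t\in I,\text{ with equality for }t\in D. \tag{4}
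$$

One should think of $(\alpha,\beta)$ and $h$ as the velocities of the constraint data and of the solution, and of $D$ as the set of constraints that stay active. Define

$$
W_D:=K_D+\mathbb R_+\bar c,\qquad g(z):=d_*\Big(-\sum_{t\in D}\lambda_t\alpha_t,\ W_D\Big). \tag{5}
$$

The cone $W_D$ is finitely generated, hence closed. We regard $Z$ as a finite disjoint union indexed by $D\in\mathcal K$, so that $g$ is continuous on $Z$.

**Lemma 3.1** *The set $Z$ is compact. For any fixed $D\subset I$ and $\lambda\in\mathbb R^D_+$ satisfying (3), the largest value of $\|h\|$ among the corresponding elements of $Z$ is $U_D$. In particular, $\max_{z\in Z}\|h\|=U$.*

*Proof* As $(\alpha,\beta)$ runs over the unit ball, the numbers $\beta_t-\alpha_t'\bar x$ range independently over $[-\rho,\rho]$. So (4) can be satisfied for a given $h$ if and only if $\sigma_D(h)\le\rho$, and Lemma 2.1 gives the value $U_D$. Multiplying (3) by $\bar x-\hat x$ and using (1) bounds $\lambda$. Thus $Z$ is bounded, and it is clearly closed. □

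**Proposition 3.1** *Under the assumptions of Section 1, for every $k>0$,*

$$
\operatorname{clm}\mathcal S(\bar p_k,\bar x)=\max\{\|h\|: z\in Z,\ k\,g(z)\le1\}. \tag{6}
$$

*Proof* The maximum exists because $Z$ is compact and $(\alpha,\beta,h)=0$ is admissible. Replacing $\bar c$ by $k\bar c$ leaves (4) and $W_D$ unchanged, and multiplies $\lambda$, hence $g$, by $k$. It therefore suffices to treat $k=1$. All sums below run over $t\in D$.

*Inequality $\ge$.* Let $z\in Z$ with $g(z)\le1$. By (5), there are $\nu\ge0$, $\mu\in\mathbb R_+^D$ and $\gamma\in\mathbb R^n$ with $\|\gamma\|_*\le1$ such that

$$
-\gamma-\sum\lambda_t\alpha_t=\nu\bar c+\sum\mu_t\bar a_t. \tag{7}
$$

For small $s>0$, put $x^s:=\bar x+sh$ and define $p^s=(c^s,a^s,b^s)$ by

$$
a_t^s:=\bar a_t+s\alpha_t,\qquad b_t^s:=\bar b_t+s\beta_t+s^2\alpha_t'h,\qquad c^s:=-\sum\big((1-s\nu)\lambda_t+s\mu_t\big)a_t^s .
$$

The constraints outside $I$ remain strict at $x^s$, while for $t\in I$,

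$$
(a_t^s)'x^s-b_t^s=s\,(\bar a_t'h+\alpha_t'\bar x-\beta_t).
$$

By (4), $x^s$ is feasible and the constraints in $D$ are active. Since $-c^s$ is a nonnegative combination of the vectors $a^s_t$, $t\in D$, we have $x^s\in\mathcal S(p^s)$.

From (3) and (7) we get $c^s=\bar c+s\gamma+O(s^2)$, so $\|p^s-\bar p\|\le s+O(s^2)$. As $\|x^s-\bar x\|=s\|h\|$, every calmness constant is at least $\|h\|$.

*Inequality $\le$.* Suppose that $\kappa\ge 0$ is not a calmness constant. It is enough to find $z\in Z$ with $g(z)\le1$ and $\|h\|\ge\kappa$.

There are $(p^r,x^r)\to(\bar p,\bar x)$ with $x^r\in\mathcal S(p^r)$ and $\|x^r-\bar x\|>\kappa s_r$, where $s_r:=\|p^r-\bar p\|$. Uniqueness of $\bar x$ gives $s_r>0$, so we can write

$$
p^r=(c^r,a^r,b^r)=\bar p+s_r(\gamma^r,\alpha^r,\beta^r),\qquad x^r=\bar x+s_rh^r.
$$

Pass to a subsequence along which $(\gamma^r,\alpha^r,\beta^r)$ converges to a unit vector $(\gamma,\alpha,\beta)$ and the active index set of $x^r$ in $P(p^r)$ is a fixed set $D$. By continuity, $D\subset I$.

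The KKT conditions give $-c^r=\sum\lambda_t^ra_t^r$ with $\lambda^r\in\mathbb R_+^D$. Multiply this equation by $\bar x-\hat x$. The left side converges, and by (1) the coefficient of each $\lambda^r_t$ has a positive limit. So $(\lambda^r)$ is bounded, and we may assume $\lambda^r\to\lambda$. Then (3) holds, and in particular $D\in\mathcal K$.

After division by $s_r$, the constraints and the KKT equation become

$$
\bar a_t'h^r+(\alpha_t^r)'x^r\le\beta_t^r\quad\text{for }t\in I,\text{ with equality for }t\in D, \tag{8}
$$

$$
-\gamma^r-\sum\lambda_t^r\alpha_t^r=\frac1{s_r}\Big(\bar c+\sum\lambda_t^r\bar a_t\Big)\in W_D. \tag{9}
$$

By (8), $\sigma_D(h^r)\le\|x^r\|+1$. Lemma 2.1 therefore allows us to assume $h^r\to h$, and then $\|h\|\ge\kappa$. In the limit, (8) becomes (4), so $z:=(D,\lambda,\alpha,\beta,h)\in Z$. Since $W_D$ is closed, (9) yields $g(z)\le\|\gamma\|_*\le1$. □

**Remark 3.1** When $\nu=0$ and $\mu=0$, the vector $-c^s$ is the combination of the perturbed rows with the nominal multipliers. That choice already appears in the proof of [4, Corollary 4.1].

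## 4 The Critical Objective Size

By Lemma 3.1, the set $\{z\in Z:\|h\|=U\}$ is nonempty and compact. We may thus define

$$
g_0:=\min\{g(z):z\in Z,\ \|h\|=U\},\qquad \tau:=\frac{\|\bar c\|_*}{g_0}\in\,]0,+\infty], \tag{10}
$$

where $\tau=+\infty$ if $g_0=0$.

**Theorem 4.1** *Assume that $\mathcal S(\bar p)=\{\bar x\}$ and that the nominal constraints have a Slater point.*

(i) *For every $k>0$ we have $\operatorname{clm}\mathcal S(\bar p_k,\bar x)\le U$, with equality if and only if $\|k\bar c\|_*\le\tau$.*

(ii) *For every $k>0$,*

$$
\operatorname{clm}\mathcal S(\bar p_k,\bar x)\ge\frac{U}{\max\{1,\|k\bar c\|_*/\tau\}}.
$$

(iii) *Let $D\in\mathcal K$ satisfy $U_D=U$, and let $\lambda\in\mathbb R_+^D$ satisfy (3). Then $\tau\ge\|\bar c\|_*/\sum_{t\in D}\lambda_t$. If moreover $-\bar c\in\operatorname{int}K_D$, then $\tau=+\infty$.*

*Proof* (i) By Lemma 3.1, the maximum in (6) is at most $U$. It equals $U$ exactly when some $z\in Z$ with $\|h\|=U$ has $k\,g(z)\le1$. This means $kg_0\le1$, that is, $\|k\bar c\|_*\le\tau$.

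(ii) Take a minimizer in (10) and multiply its components $(\alpha,\beta,h)$ by $\theta:=1/\max\{1,kg_0\}$. The result is an element $z\in Z$ with $k\,g(z)=\theta kg_0\le1$ and $\|h\|=\theta U$. Now apply (6).

(iii) By Lemma 3.1, the pair $(D,\lambda)$ extends to some $z\in Z$ with $\|h\|=U$. Since $0\in W_D$, we have $g_0\le g(z)\le\sum_{t\in D}\lambda_t$. If $-\bar c\in\operatorname{int}K_D$, then the cone $W_D$ contains the neighborhood $K_D+\bar c$ of the origin. In that case $W_D=\mathbb R^n$ and $g_0=0$. □

**Remark 4.1** In [4, Definition 5.1], the critical objective size is introduced as

$$
\|\bar c\|_*\sup\{k>0:\operatorname{clm}\mathcal S(\bar p_k,\bar x)=U\}.
$$

By (i), this number is the $\tau$ of (10), and it is unchanged by positive rescaling of $\bar c$. Part (i) is thus the characterization in [4, Remark 5.2], including exactness at the threshold [4, Proposition 5.3]. Part (ii) is [4, Theorem 5.1]. Parts (i) and (iii) together give [4, Corollary 4.1 and Proposition 5.2]. The auxiliary estimate [4, Theorem 4.1], from which those two results were derived, is neither used nor reproved here.

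## 5 An Illustrative Example

**Example 5.1** In the Euclidean plane, let $\bar c=(1,0)'$ and take the constraints

$$
-x_1+x_2\le-1,\qquad -2x_1-2x_2\le-6,\qquad -x_1\le-2 .
$$

Then $\bar x=(2,1)'$, $I=\{1,2,3\}$ and $\rho=1+\sqrt5$. The problem $P(\bar p_{10})$ is the one studied in [4, Examples 3.1, 6.1 and 6.2], where it is shown that $\sqrt5\le\tau\le2+\sqrt5$. We evaluate (6). Let $z\in Z$ with $k\,g(z)\le1$.

If $2\in D$, then (3) forces $D$ to contain $1$ or $3$ as well. Hence $|h_1+h_2|\le\rho/2$, and either $|h_1-h_2|\le\rho$ or $|h_1|\le\rho$. In both cases $|h_1|\le\rho$ and $|h_2|\le3\rho/2$, so $\|h\|<6$.

Otherwise $D$ is $\{3\}$ or $\{1,3\}$, and the only nonzero multiplier is $\lambda_3=1$. The cone $W_D$ is the horizontal axis or the upper half-plane, respectively. Writing $\alpha_3=(v_1,v_2)'$, we get $g(z)\ge\max\{v_2,0\}$, with equality for $D=\{1,3\}$. The equation for $t=3$ in (4) now gives

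$$
h_1\le\xi_k:=1+\max\{2v_1+v_2:\|v\|\le1,\ v_2\le1/k\},
$$

where $3\le\xi_k\le\rho$. The other two constraints give $-h_1-\rho/2\le h_2\le h_1+\rho$.

These inequalities describe a triangle whose farthest point from the origin is $(\xi_k,\xi_k+\rho)'$, of norm greater than $6$. This point is admissible in (6): take $D=\{1,3\}$, $(\alpha_1,\beta_1)=(-\bar x/\sqrt5,1)$, $(\alpha_2,\beta_2)=0$ and $(\alpha_3,\beta_3)=(v,-1)$, where $v$ attains the maximum defining $\xi_k$. Therefore

$$
\operatorname{clm}\mathcal S(\bar p_k,\bar x)=\sqrt{\xi_k^2+(\xi_k+\rho)^2},\qquad
\xi_k=\begin{cases}\rho,&k\le\sqrt5,\\[2pt] 1+k^{-1}+2\sqrt{1-k^{-2}},&k>\sqrt5.\end{cases}
$$

Since $\xi_k<\rho$ for $k>\sqrt5$, we conclude that $U=5+\sqrt5$ and $\tau=\sqrt5$. For $k=10$ the modulus is approximately $7.0404$, and it coincides with the lower estimate of [4, Example 6.2].

## 6 Conclusions

For linear programs with a Slater point and a unique solution, the critical objective size theorem follows directly from (6). Dropping the inequality $k\,g(z)\le1$ gives the upper bound. Checking whether a maximizer satisfies it gives the threshold. Shrinking a maximizer until it does gives the lower bound.

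The authors of [4] also asked for operative expressions for $\tau$ and for the modulus beyond the threshold. Formulas (10) and (6) are exact and involve only $\bar p$ and $\bar x$, and they can be evaluated by hand in Example 5.1. In general they are nonconvex finite-dimensional problems, and we make no claim that they can be solved efficiently.
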